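# Recovering Sparse Networks under Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

The unobserved traits that determine a person's links may also determine whether she answers a network survey. We show that this selection can be corrected without an instrument or a functional form when expected degrees are bounded. We assume that links and responses are independent given i.i.d. latent types, that response probabilities are bounded away from zero, and that respondents report all their links on a known roster. The graphon and the response function are otherwise arbitrary. We construct a completed network that asymptotically reproduces, uniformly over this model, the population average of every local statistic that has polynomial growth and is continuous in covariates. It yields consistent GMM estimators for additively separable moment conditions.

We also determine the cost of the correction. The minimax error for average degree is of order $1/\log N$ in a model of villages of expected size at least $\log N$, and $1/\log^2N$ if the graphon is also positive semidefinite. Up to powers of $\log\log N$, it is $1/\log N$ in the full model and $(\log N)^{-3/2}$ when link probabilities are $O(1/N)$. One confidence interval is valid in finite samples over the full model and attains all these rates up to powers of $\log\log N$. For fixed finite-rank models its length is $O(N^{-1/4})$, an order that valid intervals cannot improve in general.

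## 1 Introduction

In an egocentric survey, respondents name their contacts from a roster. A link is lost when neither endpoint responds, and statistics computed from the remaining links are biased (Chandrasekhar and Lewis, 2011). Sun and Zhang (2026) repair this loss without a parametric model. They match each nonrespondent to respondents with similar links and prove that GMM on the imputed network is consistent. They also observe that their analysis extends to response probabilities that depend on latent traits.

That observation relies on density. In their model each individual has a growing number of observed links, which reveal her latent position. In many surveyed networks she has only a handful, so neither her type nor her response probability can be learned. The problem then resembles classical selection on unobservables, where one expects to need a functional form or an instrument (Heckman, 1979), or to settle for bounds (Manski, 1989).

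We show that the reported links are enough. We consider dyadic formation with bounded expected degrees. Response may depend on the latent type in any way, provided its probability is bounded below. We impose no smoothness, rank, dimension or informativeness condition. There are three main results.

First, the local structure of the complete network is recoverable (Theorem 2). A single completed network has asymptotically the same degree distribution, clustering and finite-horizon diffusion averages as the true one. It also gives consistent GMM estimators when the moments separate into an observed part and a network part (Theorem 5).

Second, the worst-case convergence rate is logarithmic, and we find its exponent (Theorem 3). For average degree, the exponent is $1$ in the full model and in a model of many villages, $2$ for villages with positive semidefinite graphons, and $3/2$ in the standard sparse graphon model. The village rates are sharp up to constants, and the other two up to powers of $\log\log N$. Under random sampling the rate would be $N^{-1/2}$.

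Third, inference on average degree and its covariate-weighted versions does not require knowing which case applies (Theorem 6). Given bounds on expected degrees and response probabilities, one interval has finite-sample coverage over the full model and shortens automatically in the easier cases.

The mechanism is as follows. A path of length at least two whose interior vertices are respondents is observed, whoever its endpoints are. The expected number of such paths of length $k$, per individual, is the $k$-th moment of a measure whose first moment is the average degree. Symmetry of links makes this a positive measure on a real interval. The lower bound on response probabilities limits its mass. The first moment of such a measure is determined by the higher ones.

**Related literature.** Zhang, Levina and Zhu (2017) and Sun and Zhang (2026) estimate individual link probabilities in dense networks, and Wu, Levina and Zhu (2018) use low-rank structure. We target population averages in a regime where individual link probabilities are generally out of reach. Handcock and Gile (2010) develop likelihood inference under ignorable designs. Klusowski and Wu (2018) estimate subgraph counts under a known sampling probability, and Hsieh et al. (2024) reweight by observed characteristics. Thirkettle (2019) obtains bounds under strategic formation, which we do not cover.

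The closest identification result we know is Theorem 2 of Tabouy, Barbillon and Chiquet (2020). It identifies a stochastic block model with block-dependent sampling when there are finitely many blocks, with distinct expected degrees and distinct expected numbers of sampled neighbors. We allow an arbitrary type space, need no separation between types, and give uniform estimators and minimax rates.

Our tools have several precedents. Lovász and Szegedy (2009) show that, for a fixed finite weighted graph, an edge can be replaced in homomorphism counts by a combination of longer paths, which they call a connector. We need an approximate connector that passes only through respondents and works for all models at once. Kong and Valiant (2018) recover a first spectral moment from higher ones to estimate explained variance in regression, and the polynomial approximation behind our positive semidefinite case appears there. The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

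Section 2 describes the method. Sections 3 and 4 give the theory for imputation and for downstream estimation. Section 5 concludes, and the appendices contain the proofs.

## 2 Method

### 2.1 Network Formation Model

There are $N$ individuals. Individual $i$ has type $\zeta_i=(X_i,\xi_i)$ with law $\mu$. The covariates $X_i\in[0,1]^d$ are observed, and $\xi_i$ is latent and takes values in an arbitrary measurable space. The adjacency matrix $A$ is symmetric with zero diagonal, and
$$\mathbb P(A_{ij}=1\mid \zeta_1,\dots,\zeta_N)=f(\zeta_i,\zeta_j)$$
for a symmetric measurable graphon $f$ with values in $[0,1]$. Expected degrees are at most $\Delta$.

**Example 1 (Sparse graphon).** Here $f\le\Delta/N$. This covers sparse block models and the bounded kernels of Bollobás, Janson and Riordan (2007).

**Example 2 (Villages).** The type space is partitioned into sets $\mathcal Z_m$ with expected sizes $N_m=N\mu(\mathcal Z_m)\ge\log N$. There are no links between villages, and $f\le\Delta/N_m$ within village $m$. The graphon may differ across villages, and membership need not be observed. Example 1 is the case of one village.

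**Example 3 (Spatial homophily).** Latent positions are uniform on a torus of area $N$, and $f$ is a fixed integrable function of the displacement between them. Clustering does not vanish in this model.

### 2.2 Data

Let $D_i$ indicate that $i$ responds, with $\mathbb P(D_i=1\mid\zeta_i)=\pi(\zeta_i)$ for an unknown function $\pi$. We observe $(X_i,D_i)$ for everyone, and we observe $A_{ij}$ when $D_i+D_j\ge1$. A *completion* is an adjacency matrix that agrees with the observed entries.

The $r$-neighborhood of $i$ is the subgraph induced by the individuals within distance $r$ of $i$. It is rooted at $i$, and each vertex $j$ carries the mark $(X_j,D_j)$. Let $n_{r,i}$ be its number of vertices.

A *local statistic* $\phi_i(A)$ is a function of the $r$-neighborhood of $i$, for some fixed $r$, with three properties:

- It does not depend on $N$ or on how vertices are labeled.
- It is continuous in the covariates.
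- It satisfies $|\phi_i|\le Ln_{r,i}^p$ for some constants $L$ and $p$.

Our targets are the census averages $\bar\phi(A)=N^{-1}\sum_i\phi_i(A)$. Examples are the share of individuals with a given degree, average local clustering, and the mean finite-horizon diffusion centrality.

### 2.3 Imputation

#### 2.3.1 Pattern counts

A *pattern* $F$ is a connected simple graph on $\{1,\dots,n\}$ together with measurable vertex weights $g_v:[0,1]^d\times\{0,1\}\to[-1,1]$. Its count is
$$\hat t(F)=\frac{N^{n-1}}{N(N-1)\cdots(N-n+1)}\sum_{\iota}\ \prod_{uv\in F}A_{\iota(u)\iota(v)}\prod_v g_v(X_{\iota(v)},D_{\iota(v)}),$$
where $\iota$ ranges over injections into $\{1,\dots,N\}$. Write $t(F)=\mathbb E\,\hat t(F)$.

For integers $\mathbf k=(k_e)$, let $F[\mathbf k]$ be the pattern obtained by replacing each edge $e$ with a path of $k_e$ edges whose new vertices have weight $D$. If every $k_e\ge2$, then $\hat t(F[\mathbf k])$ can be computed from the data.

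#### 2.3.2 Replacing links by paths

For odd $K\ge3$, define the rescaled Chebyshev polynomial
$$R_K(\lambda)=\frac{\Delta}{K}\sin\Big(K\arcsin\frac{\lambda}{\Delta}\Big)=\lambda-\sum_{k=2}^Kc_{K,k}\lambda^k .$$
The inequality $|\sin Kx|\le K|\sin x|$ and the Chebyshev recurrence give
$$|R_K(\lambda)|\le\min\{|\lambda|,\Delta/K\}\ \text{ on }[-\Delta,\Delta],\qquad \sum_k|c_{K,k}|\Delta^k\le\Delta3^K. \tag{2.1}$$
Given odd degrees $\mathbf K=(K_e)$, we estimate $\hat t(F)$ by
$$\tilde t_{\mathbf K}(F)=\sum_{\mathbf k}\Big(\prod_ec_{K_e,k_e}\Big)\hat t(F[\mathbf k]). \tag{2.2}$$
No type, link probability or response probability is estimated.

#### 2.3.3 Completing the network

Fix a sequence $\phi^1,\phi^2,\dots$ of local statistics containing $n_{r,i}^p$ for all integers $r,p\ge0$. For every $r$ and $s$, it should also contain a sup-norm dense subset of the radius-$r$ statistics that vanish when $n_{r,i}>s$. Such a sequence exists because these statistics are continuous functions on finitely many cubes.

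**Algorithm 1.**

1. Approximate each $\bar\phi^\ell$ by a linear combination of pattern counts (Lemma A.3).
2. Replace each count by (2.2), which gives an estimator $\hat\phi^\ell$. The tolerances in these two steps decrease slowly with $N$.
3. Return a completion $\hat A$ that minimizes
$$Q(A')=\sum_{\ell\ge1}2^{-\ell}\min\{1,|\bar\phi^\ell(A')-\hat\phi^\ell|\}.$$

Step 3 is a finite search, for which we do not claim an efficient algorithm. Any particular statistic can be estimated by steps 1 and 2 alone.

## 3 Theory for Imputation

**Assumption 1 (Regularity conditions).** For known constants $\Delta\ge1$ and $\underline\pi\in(0,1)$:

(i) **(Independence)** The types are i.i.d. Given the types, the variables $\{A_{ij}\}_{i<j}$ and $\{D_i\}$ are mutually independent, with means $f(\zeta_i,\zeta_j)$ and $\pi(\zeta_i)$.

(ii) **(Sparsity)** $N\int f(x,y)\,\mu(dy)\le\Delta$ for every $x$.

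(iii) **(Overlap)** $\pi(x)\ge\underline\pi$ for every $x$.

Let $\mathcal P_N$ be the set of all triples $(\mu,f,\pi)$ satisfying Assumption 1. All three components may change with $N$. Let $\mathcal G_N\subset\mathcal V_N\subset\mathcal P_N$ be the subclasses given by Examples 1 and 2. Let $\mathcal V_N^+$ consist of the models in $\mathcal V_N$ whose graphon is a positive semidefinite kernel, a common way to formalize homophily.

Part (i) allows response to depend on expected degree and on any other latent trait. It rules out dependence on realized links given the type. Part (iii) cannot simply be dropped: a group that never responds and has no outside links could have any internal density.

### 3.1 Recovery of local structure

**Lemma 1.** *For every pattern $F$ and $\varepsilon>0$, there is a choice of $\mathbf K$, not depending on $N$, such that*
$$\limsup_{N\to\infty}\ \sup_{\mathcal P_N}\mathbb E\,|\tilde t_{\mathbf K}(F)-\hat t(F)|\le\varepsilon .$$

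**Theorem 2 (Recovery).** *For every local statistic $\phi$ there is an estimator $\hat\phi$ with $\sup_{\mathcal P_N}\mathbb E|\hat\phi-\bar\phi(A)|\to0$. When Algorithm 1 uses these estimators, its output satisfies, for every local statistic $\phi$ and every $\varepsilon>0$,*
$$\sup_{\mathcal P_N}\mathbb P\big(|\bar\phi(\hat A)-\bar\phi(A)|>\varepsilon\big)\to0 .$$

The marks include $D$, so the theorem also recovers the local structure among nonrespondents, although no link between two of them is ever seen. It does not say that $\hat A$ places individual links correctly.

### 3.2 Minimax rates

Let $\theta=N\,\mathbb EA_{12}$. By Lemma A.1, it differs from the realized average degree by $O(N^{-1/2})$ in expectation. For a class $\mathcal C$, define
$$\mathfrak R(\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal C}\mathbb E|\hat\theta-\theta|,\qquad \ell_N=\frac{\log N}{\log\log N}.$$

**Theorem 3 (Minimax rates).** *There are $c,C>0$, depending only on $\Delta$ and $\underline\pi$, such that the following bounds hold for large $N$.*

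| Class $\mathcal C$ | Lower bound on $\mathfrak R(\mathcal C)$ | Upper bound on $\mathfrak R(\mathcal C)$ |
|---|---|---|
| Full model, $\mathcal P_N$ | $c(\log N)^{-1}$ | $C\ell_N^{-1}$ |
| Villages, $\mathcal V_N$ | $c(\log N)^{-1}$ | $C(\log N)^{-1}$ |
| Sparse graphons, $\mathcal G_N$ | $c(\log N)^{-3/2}$ | $C\ell_N^{-3/2}$ |
| Positive semidefinite villages, $\mathcal V_N^+$ | $c(\log N)^{-2}$ | $C(\log N)^{-2}$ |

The exponents have a common origin. Paths of length up to about $K=\log N$ can be counted accurately. The remaining error is the size, on the spectrum of the link operator, of a polynomial of degree $O(K)$ with value $0$ and slope $1$ at the origin.

This size is of order $K^{-1}$ when zero is inside the spectral interval, and $K^{-2}$ when zero is an endpoint. A sparse graphon has at most $K$ eigenvalues larger than $\Delta/\sqrt K$ in absolute value. The polynomial can vanish at those, which leaves $K^{-3/2}$.

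In the village model, nearly the same rate holds for all bounded local statistics.

**Theorem 4.** *Suppose the covariates take values in a fixed, known finite set. For every bounded local statistic $\phi$ there are an estimator $\hat\phi$ and a constant $C_\phi$ such that, for large $N$,*
$$\sup_{\mathcal V_N}\mathbb E|\hat\phi-\bar\phi(A)|\le C_\phi\frac{(\log\log N)^2}{\log N}.$$
*For the share of isolated individuals, every estimator has worst-case error at least $c/\log N$ over $\mathcal V_N$.*

## 4 Theory for Downstream Estimation

### 4.1 Consistency

Consider any sequence of models in $\mathcal P_N$, and sample moments of the form
$$\psi(A',\alpha)=U_N(\alpha)-\frac1N\sum_i\phi_i(A';\alpha).$$
The term $U_N(\alpha)$ is computed from observed data. These data may include outcomes that depend on the complete network. Let $\hat\alpha$ minimize $\psi(\hat A,\alpha)'\Sigma_N\psi(\hat A,\alpha)$ over a compact subset of a Euclidean space.

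**Assumption 2 (GMM).**

(i) **(Locality)** For each $\varepsilon>0$ there are vectors of local statistics $\phi^\varepsilon(\cdot\,;\alpha)$ and constants $r,p,L$ such that, for all networks and parameters,
$$\|\phi_i(A';\alpha)-\phi_i^\varepsilon(A';\alpha)\|\le\varepsilon,\qquad \|\phi_i^\varepsilon(A';\alpha)-\phi_i^\varepsilon(A';\tilde\alpha)\|\le Ln_{r,i}^p\|\alpha-\tilde\alpha\|.$$

(ii) **(Identification from a census)** $\sup_\alpha\|\psi(A,\alpha)-\Psi(\alpha)\|\to_p0$, where $\Psi$ is continuous and has a unique zero $\alpha_0$.

(iii) **(Weights)** $\Sigma_N$ converges in probability to a positive definite matrix.

**Example 4 (Regression on centrality).** Let $Y_i=\alpha_C+\alpha_1c_i(A)+e_i$, where $c_i$ is a local statistic. Let the instruments $Z_i$ be continuous functions of $X_i$, such as a randomized treatment. Take $U_N=N^{-1}\sum_iZ_iY_i$ and $\phi_i=Z_i(\alpha_C+\alpha_1c_i)$. The instruments need only be valid in the population. Response may depend jointly on the treatment and on a latent component of $e_i$, which can invalidate them among respondents.

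**Example 5 (Linear-in-means model).** Let $G$ be the row-normalized adjacency matrix, with zero rows for isolated individuals. Keep $U_N$ as above and take
$$\phi_i=Z_i\big[(I-\alpha_YG)^{-1}(\alpha_C\mathbf 1+X\alpha_X+GX\alpha_{\bar X})\big]_i .$$
If $|\alpha_Y|$ is bounded by a constant below one, truncating the Neumann series verifies part (i).

**Theorem 5 (Consistency of GMM).** *Under Assumptions 1 and 2, $\hat\alpha\to_p\alpha_0$.*

**Remark.** Sun and Zhang (2026) require the moments to be asymptotically unchanged when links are replaced by their probabilities. With bounded degrees this typically fails, and we do not use it. We need the additive form instead. In particular, Theorem 5 does not cover a product of a network-dependent outcome with an unobserved network statistic.

### 4.2 Inference

For measurable $g$ with $|g|\le1$, let $\theta_g=N\,\mathbb E[A_{12}g(X_1)g(X_2)]$. The case $g=1$ is average degree. The differences $\theta_{(g+h)/2}-\theta_{(g-h)/2}$ give link rates between observed groups.

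Let $\hat m_k$ be the count of the path with $k$ edges, weight $g(X)$ at both ends and weight $D$ inside. For a level $\gamma$, put
$$\eta_k=\frac{k\,\{64\Delta^2(k+2)\}^{(k+1)/2}}{\sqrt{\gamma N}} .$$
Let $\mathcal M$ be the set of positive measures $\sigma'$ on $[-\Delta,\Delta]$ with mass at most $1/\underline\pi$ such that
$$\Big|\int\lambda^k\,d\sigma'-\hat m_k\Big|\le\eta_k\quad\text{for }2\le k\le\log N .$$
Our confidence interval is $\mathrm{CI}=\{\int\lambda\,d\sigma':\sigma'\in\mathcal M\}$. Its endpoints solve two linear programs over measures.

**Theorem 6 (Adaptive inference).** *Let $N\ge20$ and $N^{-1/4}\le\gamma<1$.*

*(i) In every model in $\mathcal P_N$, there is an event of probability at least $1-\gamma$ on which $\theta_g\in\mathrm{CI}$.*

*(ii) On that event, for large $N$, the length of $\mathrm{CI}$ is at most:*

- *(a) $C\ell_N^{-1}$ in every model;*
- *(b) $C\ell_N^{-3/2}$ in $\mathcal G_N$;*
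- *(c) $C\ell_N^{-2}$ if $f$ is positive semidefinite;*
- *(d) $C'(\gamma N)^{-1/4}$ if $f=\kappa/N$, where $\kappa$ has finite rank and $(\mu,\kappa,\pi)$ is fixed.*

*Here $C$ depends only on $\Delta$ and $\underline\pi$. In (d), the constant $C'$ and the required size of $N$ may depend on the model.*

*(iii) Consider any interval for $\theta$ with coverage at least $4/5$ throughout $\mathcal G_N$. In the model with $f\equiv1/(2N)$ and $\pi\equiv2\underline\pi/(1+\underline\pi)$, its length is at least $cN^{-1/4}$ with probability at least $1/2$.*

By part (iii), guarding against selection rules out root-$N$ intervals even when response is in fact random.

## 5 Conclusion

Under dyadic formation and overlap, the links reported by respondents determine the local structure of a sparse network, however response depends on latent types. The worst-case precision is logarithmic, and no estimator avoids this. Tight conclusions therefore need further structure, and the interval of Section 4.2 exploits several kinds of structure automatically.

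The results are theoretical. Our constants are conservative, and we have not studied performance at the sample sizes of existing surveys. An efficient algorithm for the completed network, the remaining $\log\log N$ factors, and the case of strategic formation are left open.

## Appendix A. Proofs for Imputation

Write $\nu=N\mu$, $d\nu_1=\pi\,d\nu$ and $\rho=\sup f$. Consider a connected graph with $n-1+q$ edges on $n$ given individuals. Bound $f$ by $\rho$ off a spanning tree and integrate out leaves one at a time. This gives
$$\mathbb P(\text{all its edges are present in }A)\le(\Delta/N)^{n-1}\rho^q. \tag{A.1}$$

With $\bar g_v(x)=\mathbb E[g_v(X_1,D_1)\mid\zeta_1=x]$, Assumption 1(i) gives
$$t(F)=\frac1N\int\prod_{uv\in F}f(x_u,x_v)\prod_v\bar g_v(x_v)\,\nu(dx_v). \tag{A.2}$$

Define $Th(x)=\int f(x,y)h(y)\,\nu_1(dy)$. This operator is self-adjoint on $L^2(\nu_1)$, and $\|T\|\le\Delta$ by Schur's test. The iterated kernel $f_k$ of $T^k$ satisfies $0\le f_k\le\Delta^{k-1}$ and $\int f_k(x,y)\,\nu(dy)\le\Delta^k$.

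Put $\tilde f_K=\sum_kc_{K,k}f_k$. The weight $D$ has conditional mean $\pi$, so $\mathbb E\,\tilde t_{\mathbf K}(F)$ equals (A.2) with $\tilde f_{K_e}$ in place of $f$ on each edge $e$. For $h_1,h_2\in L^2(\nu)$, the spectral theorem and (2.1) give
$$\Big|\iint(f-\tilde f_K)(x,y)h_1(x)h_2(y)\,d\nu\,d\nu\Big|=\Big|\Big\langle\frac{h_1}{\pi},R_K(T)\frac{h_2}{\pi}\Big\rangle_{\nu_1}\Big|\le\frac{\Delta}{\underline\pi K}\|h_1\|_\nu\|h_2\|_\nu . \tag{A.3}$$

**Lemma A.1.** *Suppose $F$ has $n\le\sqrt N$ vertices and a spanning tree whose degrees are at most $b\ge1$. Then*
$$\operatorname{Var}\hat t(F)\le N^{-1}\{32b\Delta^2(1+n\rho)\}^n .$$

*Proof.* Let $Z_\iota$ be the summand in $\hat t(F)$. Let $U_\iota\ge|Z_\iota|$ be the product of the links on the spanning tree. Summands with disjoint images are independent. For the other pairs,
$$|\operatorname{Cov}(Z_\iota,Z_{\iota'})|\le\mathbb E[U_\iota U_{\iota'}]+\mathbb EU_\iota\,\mathbb EU_{\iota'} .$$
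There are at most $n^2N^{2n-1}$ such pairs. By (A.1), the second terms sum to at most $n^2N\Delta^{2n}$.

For the first terms, suppose the two embedded trees intersect in a forest with $s$ vertices and $q\ge1$ components. Their union is connected, with $2n-s$ vertices and $(2n-s-1)+(q-1)$ edges. By (A.1), the pairs with a given partial map $\iota'^{-1}\circ\iota$ contribute at most $N\Delta^{2n}\rho^{q-1}$ in total.

There are at most $4^nn^qb^n$ partial maps with $q$ components. Indeed, there are at most $4^n$ choices of the forest in the first tree, $n$ choices for the image of a root of each component, and $b$ choices for each later vertex.

Since $\sum_{q=1}^nn^q\rho^{q-1}\le n(1+n\rho)^n$, we obtain
$$\operatorname{Var}\sum_\iota Z_\iota\le2n^2N\{4b\Delta^2(1+n\rho)\}^n .$$
The normalizing factor in $\hat t(F)$ is at most $2/N$, and $8n^2\le8^n$. ∎

Say that a symmetric kernel $q$ has *size* at most $\Lambda$ if $|q|\le\Lambda$ and $\int|q(x,y)|\,\nu(dy)\le\Lambda$ for all $x$. Then $f$ has size at most $\Delta$, and $\tilde f_K$ has size at most $\Delta3^K$.

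**Lemma A.2.** *Let $F$ have $m$ edges. In (A.2), place a bounded symmetric kernel $q_e$ on each edge $e$. Suppose one of these kernels has operator norm at most $\eta$ on $L^2(\nu)$, and the others have size at most $\Lambda\ge1$. Then the resulting expression is at most $\eta\Lambda^{m-1}$ in absolute value. If $F$ is a tree, only the bounds on the row integrals of the other kernels are needed.*

*Proof.* We use the following consequence of the spanning-tree argument for (A.1). On a connected graph with $m'$ edges and one vertex held fixed, a product of kernels of size at most $\Lambda$ has absolute integral at most $\Lambda^{m'}$.

Let the distinguished edge be $\{1,2\}$. Divide the components of $F-\{1,2\}$ into those adjacent only to $1$, only to $2$, and to both. Let $m_1$ and $m_2$ count the edges touching the first two groups. Integrating out these groups gives functions of $x_1$ and of $x_2$ bounded by $\Lambda^{m_1}$ and $\Lambda^{m_2}$.

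Let $z$ collect the variables of the third group, and let $h(z)$ be the product of its $m_0$ internal kernels and its vertex weights. For $j=1,2$, let $u_{j,z}(x_j)$ be the product of the $d_j$ kernels joining it to vertex $j$. Apply the operator bound for each fixed $z$, and then Cauchy–Schwarz. The expression is at most
$$\frac{\eta\Lambda^{m_1+m_2}}{N}\prod_{j=1,2}\Big(\int|h(z)|\,\|u_{j,z}\|_\nu^2\,\nu(dz)\Big)^{1/2}.$$
The third group together with vertex $j$ is connected, and $q_e^2\le\Lambda|q_e|$. So the $j$-th integral is at most $N\Lambda^{m_0+2d_j}$. The claim follows because $m_0+m_1+m_2+d_1+d_2=m-1$.

For a tree, the third group is empty and the argument uses only row integrals. ∎

**Proof of Lemma 1.** Number the edges $1,\dots,m$ and set $K_0=0$. Replace $f$ by $\tilde f_{K_j}$ on one edge at a time, with $K_1\le\dots\le K_m$. By (A.3) and Lemma A.2, step $j$ changes (A.2) by at most
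$$\frac{\Delta}{\underline\pi K_j}\big(\Delta3^{K_{j-1}}\big)^{m-1}.$$
Choose the $K_j$ successively so that each change is at most $\varepsilon/m$. Then $|\mathbb E\,\tilde t_{\mathbf K}(F)-t(F)|\le\varepsilon$ throughout $\mathcal P_N$. By Lemma A.1, both $\tilde t_{\mathbf K}(F)$ and $\hat t(F)$ have variance $O(1/N)$ uniformly. ∎

Let $\mathcal T_{r,j}$ be the set of trees on $\{0,\dots,j\}$ in which every vertex is within distance $r$ of $0$. Put $\tau_{r,j}=|\mathcal T_{r,j}|/j!$ and $H_r(x)=\sum_j\tau_{r,j}x^j$. We have $H_0=1$, and deleting the root gives $H_{r+1}(x)=\exp\{xH_r(x)\}$. Hence
$$\sum_j\tau_{r,j}x^j<\infty\quad\text{for every }x>0. \tag{A.4}$$

**Lemma A.3.** *Let $\phi$ be a local statistic. Then $\sup_N\sup_{\mathcal P_N}\mathbb E|\bar\phi(A)|<\infty$. For each $\varepsilon>0$ there is a fixed finite linear combination $S$ of pattern counts such that $\limsup_N\sup_{\mathcal P_N}\mathbb E|\bar\phi(A)-S|\le\varepsilon$.*

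*Proof.* For a marked graph $H$ on $\{0,\dots,j\}$, define
$$h_H=\sum_{U:\ 0\in U\subseteq\{0,\dots,j\}}(-1)^{j+1-|U|}\phi_0(H[U]).$$
This is a continuous function of the marks, and $|h_H|\le L2^j(j+1)^p$.

Suppose some vertex is farther than $r$ from $0$ in $H$. Adding it to $U$ never changes the $r$-neighborhood of $0$, so the terms cancel in pairs. Thus $h_H=0$ unless $H$ contains a tree in $\mathcal T_{r,j}$.

For an injection $\iota$ of $\{0,\dots,j\}$ into the population, let $A^\iota$ be the induced marked graph. Möbius inversion over vertex sets gives
$$\bar\phi(A)=\sum_{j\ge0}\frac1{N\,j!}\sum_\iota h_{A^\iota}. \tag{A.5}$$
By (A.1), term $j$ has expected absolute value at most $L(2\Delta)^j(j+1)^p\tau_{r,j}$. These bounds are summable by (A.4). This proves the first claim and lets us truncate (A.5) with uniformly small error.

In each remaining term, write $h_{A^\iota}=\sum_H\mathbf 1\{A^\iota=H\}h_H$, where $H$ ranges over connected graphs. By the Weierstrass theorem, $h_H$ can be approximated uniformly by linear combinations of products of vertex weights. By (A.1), the resulting expected error is uniformly small.

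Finally, expand the factors $1-A_{\iota(u)\iota(v)}$ in the indicator. This writes it as a signed sum of link products over supergraphs of $H$, all of which are connected. We obtain pattern counts, up to normalizing factors that tend to one. ∎

**Proof of Theorem 2.** By Lemmas A.3 and 1, for each $\varepsilon$ there is an observable statistic whose worst-case expected distance from $\bar\phi(A)$ is at most $\varepsilon$ for large $N$. Letting $\varepsilon$ decrease slowly enough with $N$ gives $\hat\phi$.

Dominated convergence now gives $\sup_{\mathcal P_N}\mathbb EQ(A)\to0$. The true network is a completion, so $Q(\hat A)\le Q(A)$. Hence $\bar\phi^\ell(\hat A)-\bar\phi^\ell(A)\to_p0$ uniformly over $\mathcal P_N$, for each $\ell$. Together with Lemma A.3, this shows that the average of each $n_{r,i}^p$ is uniformly bounded in probability at both $A$ and $\hat A$.

For a general $\phi$, we may take $p$ to be an integer. Given $s$, choose $\phi^\ell$ within $1/s$ of $\phi_i\mathbf 1\{n_{r,i}\le s\}$. Then
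$$|\phi_i-\phi_i^\ell|\le(1+Ln_{r,i}^{p+1})/s$$
on every network. Let $N\to\infty$ and then $s\to\infty$. ∎

**Proof of the upper bound in Theorem 4.** Assume $|\phi|\le1$. Constants in this proof may also depend on $r$ and on the number $s$ of possible marks. In $\mathcal V_N$ we have $\rho\le\Delta/\log N$.

*Step 1: reduction to trees.* Define
$$S_J=\sum_{j\le J}\frac1{N\,j!}\sum_\iota\sum_{H\in\mathcal T_{r,j}}h_H\prod_{uv\in H}A_{\iota(u)\iota(v)},$$
where $h_H$ is evaluated at the marks of $\iota$. The summand for $\iota$ agrees with that in (A.5) unless $A^\iota$ contains a tree in $\mathcal T_{r,j}$ and a further edge. The discrepancy is at most $2^{j+1}$ times the number of such tree–edge pairs. By (A.1) and (A.4),
$$\mathbb E|\bar\phi(A)-S_J|\le2\rho\sum_jj^2(2\Delta)^j\tau_{r,j}+\sum_{j>J}(2\Delta)^j\tau_{r,j}\le C(\rho+e^{-J}).$$
Expanding $h_H$ in indicators of marks gives $S_J=\sum_F\beta_F\hat t(F)$, a sum over tree patterns. The absolute coefficients of trees with $j$ edges sum to at most $s(2s)^j\tau_{r,j}$. Let $\hat\phi=\sum_F\beta_F\tilde t_{\mathbf K}(F)$, with the same degree $K$ on every edge.

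*Step 2: bias.* We have $\tilde f_K(x,\cdot)=q(T)f(x,\cdot)$, where $q(\lambda)=1-R_K(\lambda)/\lambda$. By (2.1), $|q|\le2$ on the spectrum. For $x\in\mathcal Z_m$, this row is supported in $\mathcal Z_m$. Cauchy–Schwarz therefore gives
$$\int|\tilde f_K(x,y)|\,\nu(dy)\le\|\mathbf 1_{\mathcal Z_m}/\pi\|_{\nu_1}\cdot2\|f(x,\cdot)\|_{\nu_1}\le2\Delta/\sqrt{\underline\pi}=:\Lambda .$$
By the tree case of Lemma A.2, the bias for a tree with $j$ edges is at most $j\Lambda^{j-1}\Delta/(\underline\pi K)$. Summing with (A.4) gives $|\mathbb E\hat\phi-\mathbb ES_J|\le C/K$.

*Step 3: variance.* Take $J=\lceil\log\log N\rceil$ and odd $K\asymp\log N/(\log\log N)^2$. For large $N$, each subdivided tree has at most $JK+1\le\log N$ vertices and degrees at most $J$. By (2.1) and Lemma A.1, the standard deviations of $\hat\phi$ and $S_J$ are at most $N^{-1/2}(CJ)^{JK}=N^{-1/2+o(1)}$.

Adding the errors from the three steps proves the bound. ∎

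## Appendix B. Proofs for Downstream Estimation and Upper Bounds

**Proof of Theorem 5.** The term $U_N$ cancels in $\psi(\hat A,\alpha)-\psi(A,\alpha)$. Fix $\varepsilon$ and apply Theorem 2 to $\phi^\varepsilon$ at each point of a finite $\delta$-net of the parameter space. The averages of $n_{r,i}^p$ are bounded in probability at $A$ and $\hat A$. Assumption 2(i) therefore gives
$$\sup_\alpha\|\psi(\hat A,\alpha)-\psi(A,\alpha)\|\le2\varepsilon+\delta\,O_p(1)+o_p(1).$$
Letting $\delta$ and then $\varepsilon$ tend to zero shows that the supremum is $o_p(1)$.

The GMM criterion thus converges uniformly to $\Psi'\Sigma\Psi$, where $\Sigma$ is the limiting weight matrix. This function is continuous and uniquely minimized at $\alpha_0$ on a compact set, which implies consistency (Newey and McFadden, 1994, Theorem 2.1). ∎

**Proof of Theorem 6(i) and (ii).** Let $w=g/\pi$, and let $\sigma$ be $N^{-1}$ times the spectral measure of $T$ at $w$. It is supported on the spectrum of $T$, and its mass is $N^{-1}\|w\|_{\nu_1}^2\le1/\underline\pi$. By (A.2),
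$$\int\lambda\,d\sigma=\theta_g,\qquad\int\lambda^k\,d\sigma=\mathbb E\hat m_k. \tag{B.1}$$
Lemma A.1, with $b=2$ and $\rho\le1$, and Chebyshev's inequality give $\mathbb P(|\hat m_k-\mathbb E\hat m_k|>\eta_k)\le\gamma/k^2$. Summing over $k\ge2$ shows that $\sigma\in\mathcal M$ with probability at least $1-\gamma$. This proves (i). We work on this event from now on.

For a polynomial $q=\sum_kq_k\lambda^k$, put $e(q)=2\sum_{k\ge2}|q_k|\eta_k$. Let $R$ be any real polynomial of degree at most $\frac12\log N$ with $R(0)=0$ and $R'(0)=1$.

Both $\lambda-R$ and $R^2$ contain only the powers constrained by $\mathcal M$. For $\sigma'\in\mathcal M$, their integrals under $\sigma'$ and $\sigma$ therefore differ by at most $e(R)$ and $e(R^2)$, respectively. Applying Cauchy–Schwarz to $\int R\,d\sigma$ and $\int R\,d\sigma'$ gives
$$\Big|\int\lambda\,d\sigma'-\theta_g\Big|\le e(R)+\frac{2}{\sqrt{\underline\pi}}\Big(\int R^2d\sigma+e(R^2)\Big)^{1/2}. \tag{B.2}$$
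The polynomial $R$ enters only the analysis, so it may depend on the model. We choose it as follows, with $K$ odd.

(a) Take $R=R_K$. Then $|R|\le\Delta/K$ on the spectrum.

(b) In $\mathcal G_N$, the eigenvalues of $T$ satisfy $\sum_j\lambda_j^2=\iint f^2\,d\nu_1d\nu_1\le\Delta^2$. At most $K$ of them exceed $h=\Delta/\sqrt K$ in absolute value. Take
$$R(\lambda)=K^{-1/2}R_K(\sqrt K\lambda)\prod_{|\lambda_j|>h}\big(1-\lambda^2/\lambda_j^2\big).$$
This vanishes at the large eigenvalues. On $[-h,h]$ the product lies in $[0,1]$. Hence $|R|\le\Delta K^{-3/2}$ on the spectrum.

(c) The spectrum lies in $[0,\Delta]$. Take the degree-$K$ polynomial
$$R(\lambda)=\Delta^{-1}R_K\big(\sqrt{\Delta\lambda}\big)^2. \tag{B.3}$$
It satisfies $|R|\le\Delta/K^2$ on $[0,\Delta]$, and its absolute coefficients sum to at most $C^K$.

In all three cases, $R$ has degree at most $3K$, and its absolute coefficients sum to at most $(CK)^{2K}$. Since $\gamma\ge N^{-1/4}$, we have $e(R)+e(R^2)\le N^{-3/8}(CK)^{CK}$. Take $K\sim c\ell_N$ with $c$ small. The last bound is then at most $N^{-1/4}$, and (B.2) gives (a)–(c).

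(d) The operator $T$ has finitely many nonzero eigenvalues $\lambda_j$, which do not depend on $N$. The polynomial $R(\lambda)=\lambda\prod_j(1-\lambda/\lambda_j)$ vanishes on the spectrum, and $e(R)+e(R^2)=O((\gamma N)^{-1/2})$. Now apply (B.2). ∎

**Proof of the upper bounds in Theorem 3.** For $\mathcal P_N$ and $\mathcal G_N$, take $g=1$ and $\gamma=N^{-1/4}$. Use the midpoint of $\mathrm{CI}$ truncated to $[0,\Delta]$, or zero if $\mathrm{CI}$ is empty. Its risk is at most the length bound in Theorem 6 plus $\Delta N^{-1/4}$.

For $\mathcal V_N$ take $R=R_K$, and for $\mathcal V_N^+$ take (B.3). Write $\lambda-R(\lambda)=\sum_{k\ge2}b_k\lambda^k$ and set $\hat\theta=\sum_kb_k\hat m_k$. By (B.1), the absolute bias is $|\int R\,d\sigma|$. This is at most $\Delta/(\underline\pi K)$ in the first case and $\Delta/(\underline\pi K^2)$ in the second.

If $K+1\le\log N$, then $(K+1)\rho\le\Delta$. Lemma A.1 then bounds the standard deviation by $C^KN^{-1/2}$. Take $K\sim c\log N$ with $c$ small. ∎

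## Appendix C. Proofs of the Lower Bounds

Put $a=(1-\underline\pi)/(1+\underline\pi)$, and let the covariates be constant. In each construction we generate a *candidate graph* and then retain some of its edges to form $A$. We reveal the whole candidate graph to the statistician, which can only make estimation easier.

A candidate edge is *visible* if at least one endpoint responds. For a visible edge, let $y_{ij}=1$ if it is retained and $y_{ij}=-1$ otherwise.

For two laws $P_\pm$ of the data, two numbers $\theta_\pm$ and any estimator, the triangle inequality gives
$$\mathbb E_+|\hat\theta-\theta_+|+\mathbb E_-|\hat\theta-\theta_-|\ge|\theta_+-\theta_-|\,\{1-\mathrm{TV}(P_+,P_-)\}. \tag{C.1}$$

**Lemma C.1.** *For each $K\ge2$ there are probability measures $\Pi_+$ and $\Pi_-$ on $[-1,1]$ with equal moments of orders $2,\dots,K$, such that the mean of $\Pi_+$ exceeds that of $\Pi_-$ by at least $2/K$. The same holds on $[0,1]$ with a difference of at least $1/K^2$.*

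*Proof.* For polynomials $q$ of degree at most $K$, Bernstein's inequality gives $|q'(0)|\le K\sup_{[-1,1]}|q|$. By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q'(0)$ is represented by a signed measure of total variation at most $K$.

This measure annihilates constants, so it equals $b(\Pi_+-\Pi_-)$ with $0<b\le K/2$. Taking $q=\lambda^k$ for $k=1,\dots,K$ proves the claim. On $[0,1]$, use Markov's inequality $|q'(0)|\le2K^2\sup_{[0,1]}|q|$ instead. ∎

### C.1 Villages

**Proof of the lower bounds for $\mathcal V_N$, $\mathcal V_N^+$ and $\mathcal P_N$.** Assign individuals uniformly to $M=\lfloor N/\log N\rfloor$ villages, and put $s=N/M$. Independently, give each individual a trait $z\in\{-1,1\}$ with mean $a$. Set $\pi(1)=\underline\pi$ and $\pi(-1)=1$. Then $\mathbb E[z\mid D=1]=0$.

Each pair in village $m$ is a candidate with probability $1/s$. A candidate is retained with probability $(1+\lambda_mz_iz_j)/2$. The model lies in $\mathcal V_N$ for $\lambda_m\in[-1,1]$, and in $\mathcal V_N^+$ for $\lambda_m\in[0,1]$. Its target is
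$$\theta=\frac12\Big(1+\frac{a^2}{M}\sum_m\lambda_m\Big).$$

Draw the $\lambda_m$ independently from $\Pi_+$ or from $\Pi_-$, with $K=\lceil108s\rceil$. Reveal the village labels as well. The labels, the candidate graph and $D$ have the same law under both priors. Given these, the villages are independent. A village with parameter $\lambda$ has likelihood
$$\mathbb E\Big[\prod_{ij\text{ visible}}\frac{1+y_{ij}\lambda z_iz_j}{2}\ \Big|\ D\Big].$$
This is a polynomial in $\lambda$. Its linear coefficient is zero, because every visible edge has a responding endpoint. If the village has at most $K$ candidate edges, the likelihood therefore has the same integral under $\Pi_+$ and $\Pi_-$.

A binomial variable exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. Hence, with probability at least $1-2M2^{-6s}=1-o(1)$, every village has at most $6s$ members and at most $108s$ candidate edges. The two laws of the data are thus at total variation distance $o(1)$.

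Under each prior, $\theta$ has standard deviation at most $M^{-1/2}$. Its two prior means differ by at least $a^2/K$, or by $a^2/(2K^2)$ for the priors on $[0,1]$. Applying (C.1) to these means gives the bounds for $\mathcal V_N$ and $\mathcal V_N^+$. The bound for $\mathcal P_N$ follows by inclusion. ∎

**Proof of the lower bound in Theorem 4.** Use the same construction with the priors on $[-1,1]$. Given the $\lambda_m$, the share of isolated individuals has mean $M^{-1}\sum_mh(\lambda_m)+O(1/N)$, where $h(\lambda)=\mathbb E\,e^{-(1+a\lambda z)/2}$.

Its conditional variance is $O(1/N)$ by the Efron–Stein inequality. Indeed, resample one individual's type and the randomness in her links to earlier individuals. This changes the number of isolated individuals by at most one plus her old and new degrees, which have bounded second moments.

We have $h'(0)=-a^2e^{-1/2}/2\ne0$, and the Taylor remainder of $h$ beyond degree $K$ is $O(2^{-K})$ on $[-1,1]$. The two prior means of the share therefore differ by at least $c/K$. Now apply (C.1). ∎

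### C.2 Sparse graphons

**Proof of the lower bound for $\mathcal G_N$.** Put $K=\lceil2\log N\rceil$ and $\delta=1/(32\sqrt K)$.

*Step 1: two models.* Take $\Pi_\pm$ on $[-1,1]$ from Lemma C.1. Let $\Pi$ be the average of $\Pi_+$ and the reflection of $\Pi_-$. Its mean is at least $1/K$, and its odd moments of orders between $3$ and $K$ vanish. By Carathéodory's theorem, we may assume that $\Pi$ has at most $K+1$ atoms.

Let $J$ be the diagonal matrix of these atoms, and let $u$ be the unit vector of square roots of their masses. Then $\|J\|\le1$ and $u'J^ku=\int\lambda^k\,d\Pi$.

Let the type $z$ have density $1+a\sin(u'z)$ with respect to the standard Gaussian law, and set
$$\pi(z)=\frac{1-a}{1+a\sin(u'z)}\in[\underline\pi,1].$$
Respondents are then standard Gaussian, and nonrespondents have relative density $1+\sin(u'z)$. Each pair is a candidate with probability $1/(6N)$. A candidate is retained with probability $\{1+\sin(\pm\delta z_i'Jz_j)\}/2$. The two signs define two models $P_\pm$ in $\mathcal G_N$.

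We will use the following identity for a standard Gaussian vector $Z$, a real symmetric matrix $B$ with eigenvalues $\beta_j$, and a real vector $b$:
$$\Phi(B,b):=\mathbb E\,e^{\frac{\mathrm i}2Z'BZ+\mathrm ib'Z}=\prod_j(1-\mathrm i\beta_j)^{-1/2}\,\exp\Big\{-\tfrac12b'(I-\mathrm iB)^{-1}b\Big\}. \tag{C.2}$$

*Step 2: the targets differ.* Let $z$ and $\tilde z$ be independent standard Gaussian vectors. Terms that are odd in either vector have mean zero, so
$$\theta_+-\theta_-=\frac{a^2}6\,\mathbb E[\sin(u'z)\sin(u'\tilde z)\sin(\delta z'J\tilde z)].$$
Write the product of the first two sines as half a difference of cosines. Apply (C.2) with $B=\delta\left(\begin{smallmatrix}0&J\\J&0\end{smallmatrix}\right)$ and $b=(u,\pm u)$, and take imaginary parts. The expectation equals $\det(I+\delta^2J^2)^{-1/2}e^{-x_1}\sin x_2$, where
$$x_1=\int\frac{d\Pi}{1+\delta^2\lambda^2},\qquad x_2=\int\frac{\delta\lambda\,d\Pi}{1+\delta^2\lambda^2}.$$
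The determinant factor is at least $e^{-(K+1)\delta^2/2}\ge1/2$, and $x_1\le1$. Expanding in powers of $\delta$ gives
$$\delta\ge x_2\ge\delta/K-2\delta^{K+1}\ge\delta/(2K).$$
Hence $\theta_+-\theta_-\ge cK^{-3/2}$.

*Step 3: the laws are close.* The candidate graph has a cycle with probability at most $\sum_{k\ge3}6^{-k}<1/100$. It has a component with more than $K$ vertices with probability at most
$$\binom N{K+1}(K+1)^{K-1}(6N)^{-K}\le eN2^{-K}=o(1).$$
Condition on $D$ and on a candidate graph with neither feature. Its components are independent trees. For one of them, the likelihood is
$$L_\pm(y)=\mathbb E\Big[\prod_{i:D_i=0}\{1+\sin(u'z_i)\}\prod_{ij\text{ visible}}\frac{1+y_{ij}\sin(\pm\delta z_i'Jz_j)}2\Big],$$
where the $z_i$ are now independent standard Gaussian vectors.

Expand each sine into exponentials. Then $L_\pm(y)$ is a linear combination of terms $\Phi(\pm B,b)$ with $B=\delta S\otimes J$ and $b=v\otimes u$. Here:

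- $S$ is symmetric, has entries in $\{0,\pm1\}$, and is supported on visible edges.
- $v$ has entries in $\{0,\pm1\}$ and is supported on nonrespondents.
- The coefficients do not depend on the sign $\pm$, and their absolute values sum to at most $2^K$.

A tree is bipartite, so the spectrum of $S$ is symmetric about zero. The product in (C.2) is therefore the same for $B$ and $-B$, and its modulus is at most one. Symmetry also gives $2\|S\|^2\le\operatorname{tr}S^2\le2K$, so $\|B\|\le1/32$.

The exponents in (C.2) have nonpositive real parts, and the exponential is $1$-Lipschitz on that half-plane. The Neumann series thus yields
$$|\Phi(B,b)-\Phi(-B,b)|\le\sum_{k\text{ odd}}|b'B^kb|=\sum_{k\text{ odd}}\delta^k\,|v'S^kv|\,|u'J^ku|.$$
The term $k=1$ vanishes because no visible edge joins two nonrespondents. The terms with $3\le k\le K$ vanish by the choice of $\Pi$. Since $\|b\|^2\le K$, the remaining terms sum to at most $K32^{-K}$.

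There are at most $2^K$ values of $y$, so the total variation distance for one component is at most $K8^{-K}$. Summing over components gives
$$\mathrm{TV}(P_+,P_-)\le1/100+o(1)+NK8^{-K}=1/100+o(1).$$
Step 2 and (C.1) complete the proof. ∎

### C.3 Confidence intervals

**Proof of Theorem 6(iii).** Use the construction of Section C.1 with one village, so that $s=N$, and with a fixed $\lambda$. Call its law $P_\lambda$. This model lies in $\mathcal G_N$ and has $\theta_\lambda=(1+a^2\lambda)/2$. At $\lambda=0$, the observed data and the target are the same as in the model named in the theorem.

Condition on $D$ and the candidate graph. Under $P_0$ the $y_{ij}$ are independent fair signs. Parseval's identity gives, for the conditional $\chi^2$-divergence,
$$1+\chi^2=\sum_E\lambda^{2|E|}\Big(\mathbb E\Big[\prod_{ij\in E}z_iz_j\ \Big|\ D\Big]\Big)^2,$$
where $E$ ranges over sets of visible edges. A term vanishes if some component of $E$ is a single edge. Hence $1+\chi^2\le\prod_H(1+\lambda^{2|H|})$, where $H$ ranges over connected sets of at least two candidate edges.

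Take logarithms, average over the conditioning variables, and count each $H$ through a spanning tree. For $|\lambda|\le1/3$, this gives
$$\mathrm{KL}(P_\lambda\|P_0)\le\sum_{n=3}^N\binom Nn n^{n-2}\Big(\frac{\lambda^2}N\Big)^{n-1}\Big(1+\frac{\lambda^2}N\Big)^{n^2/2}\le N\sum_{n\ge3}e^{3n/2}\lambda^{2n-2}\le CN\lambda^4 .$$
Take $\lambda=c_0N^{-1/4}$ with $c_0$ small. Pinsker's inequality gives $\mathrm{TV}(P_\lambda,P_0)\le1/10$.

Under $P_0$, the interval contains $\theta_0$ with probability at least $4/5$ and contains $\theta_\lambda$ with probability at least $7/10$. With probability at least $1/2$ it contains both, and its length is then at least $a^2c_0N^{-1/4}/2$. ∎
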